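# How Many Features Does a Sparse Machine Need to Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When signals are weak, Ridge beats the zero predictor and Lasso does not. We show that Lasso's failure is governed by the number of candidate features, and we find the sharp threshold. Let there be $n$ observations, $p$ covariates, and a signal-to-noise ratio $\tau\to0$. Lasso on any $M$ prespecified linear combinations of the covariates fails if $\log(M/p)\le p/(2n\tau)$. Beyond this point, random combinations succeed. If $\log(M/p)\sim\gamma p/(n\tau)$ with $\gamma>1/2$, Lasso captures a fraction $(1-1/(2\gamma))^2$ of the Bayes gain, and no linear dictionary of that size can more than double it. The proof rests on a sharp lower bound for the variance of Lasso that holds for every design matrix. A related counting argument proves that gradient boosted trees with a fixed learning rate do not learn weak signals.

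**Keywords:** Weak Signals, Lasso, Virtue of Complexity, Degrees of Freedom, Boosting

## 1 Introduction

Many forecasting problems in economics and finance combine a large number of covariates with a small $R^2$. Shen and Xiu (2024) study such problems in a regime where predicting zero is optimal to first order. They prove that Ridge improves on zero at the next order, while Lasso does not. In their simulations, Gradient Boosted Regression Trees (GBRT) behave like Lasso, and neural networks with weight decay behave like Ridge. The natural reading is that shrinkage can learn weak signals and selection cannot.

This reading must be incomplete. A wide ReLU network with one hidden layer and weight decay is itself a Lasso, run on an infinite list of neurons (Neyshabur et al., 2014). More simply, Lasso on all unit-length combinations of the covariates penalizes the Euclidean norm of the coefficients, so it traces out the Ridge path. Somewhere between $p$ features and infinitely many, selection starts to work. We locate that point.

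Let $\tau$ be the signal-to-noise ratio, let $M$ be the number of candidate features, and set
$$\gamma=\lim\ \frac{n\tau}{p}\log\frac Mp .$$
If $\gamma\le1/2$, Lasso cannot learn from any list of linear features chosen in advance, however the features are scaled or correlated. If $\gamma>1/2$, it learns from features drawn at random, and we give its precise error. These features contain no information beyond the original covariates. Even so, Lasso approaches the Bayes gain as $\gamma$ grows, while selecting only about $n\tau=o(p)$ of them.

The threshold comes from a simple comparison. Each selected feature lowers the prediction error by $2\tau/p$ through its covariance with the signal. It also adds a variance of at least $1/(n\log(M/p))$. The difficult step is to prove this lower bound, with its exact constant, for arbitrarily correlated features. We do so by showing that half of the selected features can be discarded without changing the fit's average correlation with the noise, and with almost no increase in its variance.

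Counting features also settles a nonlinear case. We prove that GBRT with bounded depth, binned covariates, at most $n$ trees, and any fixed learning rate cannot learn weak signals. Shen and Xiu support this conclusion by simulation and by the analogy between boosting and Lasso in Efron et al. (2004).

Our results connect two lines of research. The first derives precise errors for Lasso under Gaussian designs (Bayati and Montanari, 2012; Thrampoulidis et al., 2018), including at low signal-to-noise ratios (Wang et al., 2020; Shen and Xiu, 2024). In those papers the features are the covariates themselves. Wang et al. (2022) find a variance of order $1/\log(M/n)$ for minimum $\ell_1$-norm interpolation with isotropic Gaussian features. Our variance bound has the same form and places no condition on the design.

The second line asks whether economic forecasts should be sparse, dense, or highly overparameterized (Giannone et al., 2021; Kelly et al., 2024; Afsharhajari and Li, 2026). Kolesár et al. (2024) show that sparse methods are sensitive to how the covariates are parameterized. Under weak signals, we find that no reparameterization rescues Lasso, but a sufficiently large expansion does.

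Section 2 states the results and Section 3 concludes. Appendix A contains the proofs, and Appendix B the technical lemmas.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix, and the $L^2(\mathcal N(0,\mathbb I_p))$ norm of a function. The number of nonzero entries of $x$ is $\|x\|_0$, and $x_+=\max(x,0)$. Positive constants $c$ and $C$ may change from line to line. We abbreviate "with probability approaching one" as w.p.a.1.

## 2 Theoretical Results

### 2.1 Model Setup

We observe $y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$, with rows $z_i^\top$, from
$$y=Z\beta_0+\varepsilon,$$
where $Z$, $\beta_0$, and $\varepsilon$ are independent.

**Assumption 1.** *The entries of $Z$ and $\varepsilon$ are i.i.d. standard Gaussian.*

**Assumption 2.** *The entries of $\sqrt{p/\tau}\,\beta_0$ are i.i.d. copies of $b=q^{-1/2}b_1b_2$. Here $b_1$ is Bernoulli$(q)$, and $b_2$ is an independent sub-Gaussian variable with mean zero, variance one, and a law that does not depend on $n$.*

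**Assumption 3.** *$p/n\to c_0\in(0,\infty)$, $\tau/q\to0$, and $n\tau^2\to\infty$.*

The prior may be dense or sparse. When $c_0<\infty$, our rates follow from Assumption 4 of Shen and Xiu (2024). Their model is broader in allowing dependent covariates and errors, and sub-exponential slabs. We write
$$\kappa=n\tau/p$$
for the signal-to-noise ratio of a single coefficient. Note that $\kappa\asymp\tau$.

### 2.2 Estimators

A *dictionary* is a list of $M\ge p$ square-integrable functions $\phi_1,\dots,\phi_M$ on $\mathbb R^p$, chosen independently of $(Z,\beta_0,\varepsilon)$. Let $X_{ik}=n^{-1/2}\phi_k(z_i)$. For $\lambda>0$, Lasso is defined by
$$\hat\theta=\arg\min_\theta\ \tfrac12\|y-X\theta\|^2+\lambda\|\theta\|_1,\qquad \hat g_\lambda=n^{-1/2}\sum_k\hat\theta_k\phi_k .\tag{1}$$
Its fit is $\hat y=X\hat\theta$, its residual is $r=y-\hat y$, and its size is $N=\|\hat\theta\|_0$.

The dictionary is *linear* if $\phi_k(z)=d_k^\top z$, where the $d_k$ are the columns of a $p\times M$ matrix $D$. Ordinary Lasso has $D=\mathbb I$. Any norm penalty whose unit ball is a polytope with $2M$ vertices has this form.

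We assume throughout that $X$ is almost surely in *general position*: whenever $\|X^\top x\|_\infty=1$, the columns attaining the maximum are linearly independent. This makes $\hat\theta$ unique. It holds for almost every rescaling of any given features, because a dependence among such columns forces a linear relation among the inverse scale factors.

A *grid* is a deterministic finite set $\mathcal L$ of tuning parameters with $\log|\mathcal L|=o(n\tau)$. Our negative results are uniform over a grid. They therefore cover cross-validation and every other rule for choosing a point from it.

### 2.3 Bayes Risk and Relative Prediction Error

Let $g_0(z)=z^\top\beta_0$. We evaluate a predictor $g$ by
$$\Delta(g)=\frac{p}{n\tau^2}\,\mathbb E\big[\|g-g_0\|^2-\|g_0\|^2\ \big|\ Z,y\big].$$
This is the relative error of Shen and Xiu, averaged over the posterior. A method *learns weak signals* if $\Delta\le-c$ w.p.a.1 for some $c>0$.

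**Proposition 1.** *Under Assumptions 1–3, the posterior mean $\bar\beta=\mathbb E(\beta_0|Z,y)$ satisfies*
$$\mathbb E\|\bar\beta-(\tau/p)Z^\top y\|^2=o(n\tau^2/p).$$
*Consequently, $\inf_g\Delta(g)\xrightarrow{\mathrm P}-1$.*

Optimally tuned Ridge attains $-1$, so no method improves on it at this order. We can thus read $-\Delta$ as the fraction of the Bayes gain that a method captures. The next result bounds this fraction by the number of features used.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $k_n=o(p)$. For any dictionary, uniformly over $k\le k_n$ and over all linear combinations $g$ of $k$ features,*
$$\Delta(g)\ge-\big(1-(p/M)^{2k/p}\big)-o_{\mathrm P}(1).$$

This is a rate-distortion bound of the kind found in Venkataramanan et al. (2014) and Zhu and Lafferty (2014). It says that a learner needs at least of order $p/\log(M/p)$ features. We next ask whether Lasso can afford so many.

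### 2.4 The Variance of Lasso under Arbitrary Designs

**Theorem 1.** *For every $\eta>0$ there is an $L_0$ with the following property. Let $X$ be any nonzero $n\times M$ matrix, let $\lambda>0$, and let $y\sim\mathcal N(0,\mathbb I)$. Let $\hat y$ be the Lasso fit and $\mathrm{df}=\mathbb E\,y^\top\hat y$. If $\log(M/\mathrm{df})\ge L_0$, then*
$$\mathbb E\|\hat y\|^2\ \ge\ (1-\eta)\,\frac{\mathrm{df}}{\log(M/\mathrm{df})}.$$

In general position, $\mathrm{df}$ is the expected number of selected features (Zou et al., 2007; Tibshirani and Taylor, 2012). The constant is sharp. For orthonormal columns and $\lambda\to\infty$, we have $\mathbb E\|\hat y\|^2\sim2\,\mathrm{df}/\lambda^2$ and $\log(M/\mathrm{df})\sim\lambda^2/2$. To leading order, no pattern of correlation makes selection cheaper than it is in an orthogonal design.

### 2.5 Analysis of Lasso with Arbitrary Linear Features

For $\gamma>0$, define
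$$\Psi(\gamma)=\sup_{t>0}\Big\{2t-\frac{t^2}{1-e^{-\gamma t}}\Big\}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. For every sequence of linear dictionaries with $\limsup\kappa\log(M/p)\le\gamma$, and every grid $\mathcal L$,*
$$\min_{\lambda\in\mathcal L}\Delta(\hat g_\lambda)\ \ge\ -\Psi(\gamma)-o_{\mathrm P}(1).$$
*Moreover, $\Psi(\gamma)<1$ and $0\le\Psi(\gamma)\le2\big(1-\frac1{2\gamma}\big)_+^2$. In particular, $\Psi(\gamma)=0$ for $\gamma\le1/2$.*

The case $D=\mathbb I$ recovers the failure of ordinary Lasso. If $\tau\log p\to0$, as in Shen and Xiu (2024), the theorem rules out every linear dictionary of polynomial size.

### 2.6 Analysis of Lasso with Random Features

Let $\bar\Phi$ denote the standard Gaussian upper tail.

**Theorem 3.** *Let Assumptions 1–3 hold. Let $D$ have i.i.d. $\mathcal N(0,1/p)$ entries, with $\kappa\log(M/p)\to\gamma\in(0,\infty)$. Fix $t>0$, define $u$ by $2M\bar\Phi(u)=tn\tau$, and set*
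$$\lambda=u\big(1+(\kappa+\tau)(\tfrac12-t)\big).$$
*Then $N\le(t+o_{\mathrm P}(1))n\tau$, and*
$$\Delta(\hat g_\lambda)\ \xrightarrow{\mathrm P}\ t^2-2t+\frac t\gamma .$$

The expression $t^2-2t$ is the precise error of Ridge in Theorem 2 of Shen and Xiu (2024), with $1/t$ as its rescaled penalty. The additional term $t/\gamma$ is the cost of selection. For $\gamma>1/2$, the best choice is $t=1-1/(2\gamma)$. Combining the last two theorems gives our main result.

**Corollary 1.** *Let Assumptions 1–3 hold and $\kappa\log(M/p)\to\gamma<\infty$. There is a linear dictionary of size $M$ on which Lasso learns weak signals if and only if $\gamma>1/2$. In that case a random dictionary captures a fraction $(1-1/(2\gamma))^2$ of the Bayes gain, and no linear dictionary captures more than twice that fraction.*

The critical size is $M=p\exp\{(1+o(1))p/(2n\tau)\}$, whatever the sparsity of $\beta_0$ within Assumption 3. For example, if $\kappa=1/\log p$, ordinary Lasso captures none of the Bayes gain, whereas Lasso on $p^2$ random features captures one quarter of it.

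### 2.7 Analysis of Tree Ensembles

Fix a depth $d\ge1$ and a nonempty finite set of cut points, as in histogram-based implementations. The *tree dictionary* consists of positive multiples of the indicators of all cells defined by at most $d$ splits.

GBRT (Friedman, 2001) starts from zero. At each step it fits a tree of depth at most $d$ to the residuals, with least-squares leaf values, and adds $\nu$ times that tree. The root split minimizes the residual sum of squares. Later splits may follow any rule, including CART. Let $\hat g_{m,\nu}$ be the predictor after $m$ steps.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\tau(\log p)^4\to0$.*

*(i) Lasso on the tree dictionary satisfies $\min_{\lambda\in\mathcal L}\Delta(\hat g_\lambda)\ge-o_{\mathrm P}(1)$ for every grid $\mathcal L$.*

*(ii) GBRT satisfies $\Delta(\hat g_{m,\nu})\ge-o_{\mathrm P}(1)$, uniformly over $m\le n$ and $\nu\in[\tau(\log p)^4,1]$.*

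The additional rate condition is part of Assumption 4 of Shen and Xiu (2024), and the range of $\nu$ eventually contains every fixed learning rate. Trees are unchanged by monotone transformations of the covariates and cut points. The theorem therefore also applies to their nonlinear model $y_i=\sum_j\beta_{0,j}f(w_{ij})+\varepsilon_i$, when $f$ is strictly monotone and $f(w_{ij})=z_{ij}$.

## 3 Conclusion

Whether Lasso learns weak signals depends on how many features it can choose from. For linear features, the dividing line is $2n\tau\log(M/p)=p$. Below it no choice of features helps, and above it random features suffice. This gives the virtue of complexity a sharp form for sparse methods.

Several questions remain open. Above the threshold, we determine the best gain over all linear dictionaries only within a factor of two. The constant $1/2$ is proved for independent Gaussian covariates. Theorem 4 does not cover smaller learning rates or longer boosting runs, and we prove no results for random forests or neural networks.

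## Appendix A: Mathematical Proofs

Let $\mathrm P_0$ be the pure-noise law, under which $y\sim\mathcal N(0,\mathbb I)$ is independent of $Z$. Put
$$h=n^{-1/2}Z^\top y,\qquad\Gamma=Z^\top Z/n.$$
Fix a constant $K$ such that $\|\Gamma\|\le K$ with probability at least $1-e^{-cn}$.

For any dictionary, let $d_k=\mathbb E_z[z\phi_k(z)]$, which agrees with our notation in the linear case. Let $P_T$ be the projection of $\mathbb R^p$ onto the span of $\{d_k:k\in T\}$. Let $\Pi_T$ be the projection of $\mathbb R^n$ onto the span of the corresponding columns of $X$. Except in the proof of Theorem 3, we condition on the dictionary.

### A.1 Proof of Proposition 1

We sharpen the conditioning argument in Theorem 1 of Shen and Xiu (2024). Revealing all coefficients except the $j$th can only increase $\mathbb E\bar\beta_j^2$. It leaves the scalar observation $Y=\sqrt s\,b+\xi$, where $\xi\sim\mathcal N(0,1)$ and $s=\tau\|Z_{\cdot j}\|^2/p$.

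Let $L_b=\exp(\sqrt s\,bY-sb^2/2)$. Jensen's inequality gives $\mathbb E_bL_b\ge e^{-s/2}$. With primes denoting independent copies,
$$\mathbb E[\mathbb E(b|Y)^2]=\mathbb E_{Y\sim\mathcal N(0,1)}\frac{(\mathbb E_b\,bL_b)^2}{\mathbb E_bL_b}\le e^{s/2}\,\mathbb E[bb'e^{sbb'}]=e^{s/2}q\,\mathbb E[b_2b_2'e^{sb_2b_2'/q}].$$
For $s\le2\kappa$, the last expression is $s(1+O(\kappa/q))$. Since $\mathbb Es=\kappa$ and $\mathrm P(s>2\kappa)\le e^{-cn}$, we obtain $\mathbb E\|\bar\beta\|^2\le(1+o(1))\kappa\tau$.

Let $\tilde\beta=(\tau/p)Z^\top y=\kappa h/\sqrt n$. Direct calculation gives
$$\mathbb E\,\tilde\beta^\top\bar\beta=\mathbb E\,\tilde\beta^\top\beta_0=\kappa\tau,\qquad\mathbb E\|\tilde\beta\|^2=\frac{\tau^2}{p^2}\big(np+\tau n(n+p+1)\big)=(1+o(1))\kappa\tau.$$
Expanding $\mathbb E\|\bar\beta-\tilde\beta\|^2$ proves the first claim.

Next, write $\beta(g)=\mathbb E_z[zg(z)]$, so that $\|\beta(g)\|\le\|g\|$. Then
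$$\kappa\tau\,\Delta(g)=\|g\|^2-2\bar\beta^\top\beta(g).\tag{A1}$$
The minimum over $g$ is $-\|\bar\beta\|^2$. This equals $-(1+o_{\mathrm P}(1))\kappa\tau$, because $\|h\|^2/p\xrightarrow{\mathrm P}1$. ∎

We record two consequences. First, w.p.a.1,
$$\Delta(g)<0\ \text{ implies }\ \|g\|^2\le5\kappa\tau.\tag{A2}$$
Second, uniformly over $g(z)=n^{-1/2}w^\top z$ with $\|w\|^2\le C\kappa^2p$,
$$\Delta(g)=\frac{\|w\|^2}{\kappa^2p}-\frac{2h^\top w}{\kappa p}+o_{\mathrm P}(1).\tag{A3}$$

### A.2 Proof of Proposition 2

If $g$ uses the features in $T$, then $\beta(g)=P_T\beta(g)$. By (A1) and Proposition 1,
$$\Delta(g)\ge-\frac{\|P_T\bar\beta\|^2}{\kappa\tau}=-\frac{\|P_Th\|^2}p-o_{\mathrm P}(1),$$
uniformly in $T$. Lemmas 1 and 2 complete the proof. ∎

### A.3 Proof of Theorem 1

The fit is continuous in the scales of the columns and satisfies $\|\hat y\|\le\|y\|$. We may therefore assume general position. Put $U=\mathbb E\|\hat y\|^2$ and $L=\log(M/\mathrm{df})$. We may also assume that $U\le\mathrm{df}/L$.

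Fix $\epsilon\in(0,1/2)$. Given $r$, apply Lemma 4 to the law in Lemma 3, with $B=A$. Choose $\theta'\in\{\theta^+,\theta^-\}$ by a fair coin, and let $T$ be its support. Lemma 4(i) gives $\mathbb EN=\mathrm{df}$. Lemma 4(ii) then gives
$$\mathbb E\,r^\top A\theta'=\mathrm{df}-U,\qquad\mathbb E\|A\theta'\|^2\le(1+2\epsilon)U,\qquad\mathbb E|T|\le\frac{\mathrm{df}}2+\frac{128U}{\epsilon^3}.$$
By Jensen's inequality and the chi-squared moment generating function,
$$\mathbb E\Big[\frac{\|\Pi_Ty\|^2}{2(1+\epsilon)}-L|T|\Big]\le\log\sum_{T'\subset\{1,\dots,M\}}\Big(e^{-L}\sqrt{1+1/\epsilon}\Big)^{|T'|}\le\mathrm{df}\sqrt{1+1/\epsilon}.$$
Hence $\mathbb E\|\Pi_Ty\|^2\le(1+\epsilon)\,\mathrm{df}\,(L+C_\epsilon)$. Since $\|\Pi_Tr\|\le\|\Pi_Ty\|+\|\hat y\|$, the Cauchy–Schwarz inequality yields
$$\mathrm{df}-U\le\sqrt{(1+2\epsilon)U}\,\Big(\sqrt{(1+\epsilon)\,\mathrm{df}\,(L+C_\epsilon)}+\sqrt U\Big).$$
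Taking $\epsilon$ small and then $L_0$ large proves the theorem. ∎

### A.4 Proof of Theorem 2

Letting $t\to0$ shows that $\Psi\ge0$. The function inside the supremum is continuous, lies strictly below $2t-t^2\le1$, and has limits $0$ and $-\infty$ at the endpoints. Thus $\Psi<1$. The inequality $x/(1-e^{-x})\ge1+x/2$ bounds the same function by $(2-1/\gamma)t-t^2/2$, which gives the remaining bound on $\Psi$.

Fix $\eta\in(0,1)$ and $\lambda\in\mathcal L$. Let $w=D\hat\theta$, and define
$$v=\frac{\|w\|^2}{\kappa^2p},\qquad a=\frac{h^\top w}{\kappa p}=\frac{y^\top\hat y}{n\tau},\qquad t=\frac N{n\tau}.$$
Consider the event
$$\mathcal B_\lambda=\{v\le5,\ \ v-2a<-\Psi(\gamma)-\eta\}.$$
We show that $\mathrm P_0(\mathcal B_\lambda)\le e^{-cn\tau}$ for large $n$, with $c$ independent of $\lambda$ and $D$. A union bound over $\mathcal L$, followed by Lemma 1, (A2), and (A3), then proves the theorem. Below, $\epsilon>0$ is a small constant depending only on $\eta$ and $\gamma$.

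*Step 1: the residual and the model size.* By Lemmas 2 and 3, the following hold outside an event of $\mathrm P_0$-probability $e^{-cn\tau}$:

- $\|\Gamma\|\le K$;
- the conclusions of Lemma 2 with $k_n=4n\tau$;
- $|a-t|\le2\epsilon(t+1)$, which is Lemma 3 with $\delta=\epsilon$ and $x=\epsilon^2n\tau$.

Suppose that $\mathcal B_\lambda$ also occurs. Then $\eta/2\le a\le\sqrt{5(1+\epsilon)}$, and so
$$\eta/4\le t\le4,\qquad|a-t|\le\eta/4.$$
The vector $\tilde h=n^{-1/2}Z^\top r$ satisfies $\|\tilde h-h\|=\|\Gamma w\|=o(\sqrt p)$. It follows that
$$\|P_T\tilde h\|^2\le p\big(1-e^{-2\gamma|T|/(n\tau)}+2\epsilon\big)\quad\text{whenever }|T|\le4n\tau.\tag{A4}$$
Property (A4), the bound on $\|\Gamma\|$, and the range of $t$ depend only on $(Z,r)$. We condition on any $(Z,r)$ satisfying all three.

*Step 2: a lower bound under exponential tilting.* Let $B$ contain the active columns of $D$, multiplied by their signs, and let $A=n^{-1/2}ZB$. Lemma 3 gives the conditional law of the absolute coefficients $\theta$. For $0\le s\le s_0=\epsilon^5/\kappa$, let $\mathbb E_s$ denote expectation after tilting this law by $\exp(-s\|B\theta\|^2/2)$. Put $v_s=\mathbb E_s\|B\theta\|^2/(\kappa^2p)$. We claim that
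$$v_s\ge v^*:=\min\Big\{6,\ \frac{t^2}{1-e^{-\gamma t}}-\frac\eta4\Big\}.\tag{A5}$$

Suppose that $v_s\le6$. The tilted law satisfies the conditions of Lemma 4 with $G=A^\top A+sB^\top B$, and
$$V=\mathbb E_s\,\theta^\top G\theta\le6(K+s_0)\kappa^2p\le7\epsilon^5n\tau.$$
Let $T_\pm$ be the supports of the vectors $\theta^\pm$ from that lemma. Then $|T_\pm|\le N$ and $|T_+|+|T_-|\le(t+C\epsilon^2)n\tau$. Since $A^\top r=\lambda\mathbf 1$,
$$N-V=\frac12\sum_\pm\lambda\mathbf 1^\top\theta^\pm=\frac12\sum_\pm\tilde h^\top B\theta^\pm\le\frac12\sum_\pm\|P_{T_\pm}\tilde h\|\,\|B\theta^\pm\|.$$
Apply the Cauchy–Schwarz inequality, (A4), and the concavity of $x\mapsto1-e^{-x}$. This gives
$$(t-7\epsilon^5)^2\le\big(1-e^{-\gamma(t+C\epsilon^2)}+2\epsilon\big)(1+2\epsilon)\,v_s.$$
As $t\in[\eta/4,4]$, a small enough $\epsilon$ yields (A5).

*Step 3: a tail bound.* Differentiating the logarithm of the Laplace transform shows that
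$$-\log\mathbb E_0\,e^{-s_0\|B\theta\|^2/2}=\frac{\kappa^2p}2\int_0^{s_0}v_s\,ds\ge\frac{\epsilon^5n\tau}2\,v^*.$$
By Markov's inequality, the conditional probability that $v\le v^*-\eta/4$ is at most $\exp(-\epsilon^5\eta\,n\tau/8)$.

Outside that event, $v\le5$ implies $v\ge t^2/(1-e^{-\gamma t})-\eta/2$. Together with $|a-t|\le\eta/4$, this gives $v-2a\ge-\Psi(\gamma)-\eta$. Hence $\mathcal B_\lambda$ does not occur. ∎

### A.5 Proof of Theorem 3

We construct an approximate solution by soft thresholding, and then show that it is close to the exact solution. Put $m=tn\tau=t\kappa p$ and $\omega=h/\|h\|$. Mills' ratio gives $u^2\sim2\log(M/m)\sim2\gamma/\kappa$.

Standard second-moment calculations give
$$\begin{gathered}\|Z^\top\varepsilon\|^2=np\,(1+O_{\mathrm P}(n^{-1/2})),\qquad\varepsilon^\top ZZ^\top Z\beta_0=O_{\mathrm P}(n^{3/2}\tau^{1/2}),\\ \|Z^\top Z\beta_0\|^2=\tau n(n+p)(1+o_{\mathrm P}(1)),\qquad\|ZZ^\top y\|^2=np(n+p)(1+o_{\mathrm P}(1)).\end{gathered}$$
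Here we used $pq\to\infty$, which implies $\|\beta_0\|^2/\tau\xrightarrow{\mathrm P}1$. Since $n^{-1/2}=o(\tau)$,
$$\frac{\|h\|}{\sqrt p}=1+\frac{\kappa+\tau}2+o_{\mathrm P}(\kappa),\qquad\omega^\top\Gamma\omega=1+\frac pn+o_{\mathrm P}(1),\qquad\frac{\operatorname{Tr}\Gamma}p\xrightarrow{\mathrm P}1.\tag{A6}$$
We now condition on $(Z,y)$ with $\|\Gamma\|\le K$.

For a coefficient vector $\theta$, let $f(\theta)=h-\Gamma D\theta$. The optimality conditions for (1) are $d_k^\top f(\theta)\in\lambda\,\partial|\theta_k|$. By Lemma 5, w.p.a.1 the objective is uniformly strongly convex on every coordinate set $T$ with $|T|\le2m$. Suppose that $\theta$ is supported on such a set, and that the restricted objective has a subgradient $e$ at $\theta$. Then the restricted minimizer $\theta^T$ satisfies
$$\|D(\theta^T-\theta)\|+\|f(\theta^T)-f(\theta)\|\le C\|e\|.\tag{A7}$$

*Step 1: an approximate solution.* Write $d_k=(\zeta_k\omega+\xi_k)/\sqrt p$, where $\zeta_k\sim\mathcal N(0,1)$ and $\xi_k\sim\mathcal N(0,\mathbb I-\omega\omega^\top)$ are independent. Set
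$$T_0=\{k:|\zeta_k|>u\},\qquad\tilde\theta_k=\operatorname{sgn}(\zeta_k)(|\zeta_k|-u)_+.$$
For $k\in T_0$, the variable $u(|\zeta_k|-u)$ converges to a standard exponential, with all moments. Since $m\to\infty$, the following hold up to factors $1+o_{\mathrm P}(1)$:
$$|T_0|\sim m,\qquad\zeta^\top\tilde\theta\sim m,\qquad\|\tilde\theta\|^2\sim2m/u^2\sim\kappa^2p\,t/\gamma.$$
The component of $D\tilde\theta$ along $\omega$ is $\zeta^\top\tilde\theta/\sqrt p$. Given $\zeta$, its orthogonal component is centered Gaussian with covariance $\|\tilde\theta\|^2(\mathbb I-\omega\omega^\top)/p$. Therefore
$$\frac{\|D\tilde\theta\|^2}{\kappa^2p}\xrightarrow{\mathrm P}t^2+\frac t\gamma,\qquad\frac{h^\top D\tilde\theta}{\kappa p}\xrightarrow{\mathrm P}t.\tag{A8}$$
By (A6) and the choice of $\lambda$, we also have
$$p^{-1/2}\omega^\top f(\tilde\theta)=\lambda/u+o_{\mathrm P}(\kappa).\tag{A9}$$

For $k\in T_0$,
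$$d_k^\top f(\tilde\theta)=\zeta_k\,p^{-1/2}\omega^\top f(\tilde\theta)-\tilde\theta_k\,\xi_k^\top\Gamma\xi_k/p-\rho_k,$$
where $\rho_k=p^{-1/2}\xi_k^\top\Gamma(D\tilde\theta-\tilde\theta_k\xi_k/\sqrt p)$. The vector in parentheses is independent of $\xi_k$, so $\sum_{k\in T_0}\rho_k^2=O_{\mathrm P}(m\kappa^2)$. Also, $\xi_k^\top\Gamma\xi_k/p$ tends to one in conditional mean square. Substituting $\zeta_k=u\operatorname{sgn}(\zeta_k)+\tilde\theta_k$ and using (A9), we find
$$\sum_{k\in T_0}\big(d_k^\top f(\tilde\theta)-\lambda\operatorname{sgn}(\zeta_k)\big)^2=o_{\mathrm P}(\kappa^2mu^2)+o_{\mathrm P}(\|\tilde\theta\|^2)+O_{\mathrm P}(m\kappa^2)=o_{\mathrm P}(\kappa^2p).$$
By (A7), the minimizer $\theta^0$ restricted to $T_0$ satisfies $\|D(\theta^0-\tilde\theta)\|=o_{\mathrm P}(\kappa\sqrt p)$.

*Step 2: the remaining features.* Given $T_j$, let $\theta^j$ be the restricted minimizer and $f^j=f(\theta^j)$. Define
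$$T_{j+1}=T_j\cup\{k:|d_k^\top f^j|>\lambda\},\qquad E_j=\sum_{k\notin T_j}(|d_k^\top f^j|-\lambda)_+^2.$$
The sets stabilize after finitely many steps, at which point $\theta^j=\hat\theta$.

Put $f^{-1}=\sqrt p\,(\lambda/u)\omega$, so that $T_0=\{k:|d_k^\top f^{-1}|>\lambda\}$. Let $x_j=x(f^{j-1},f^j)$, as defined in Lemma 6. By Step 1, the vector $f^0-f^{-1}$ is $o_{\mathrm P}(\kappa\sqrt p)$ along $\omega$ and $O_{\mathrm P}(\kappa\sqrt p)$ orthogonal to it. Thus $x_0=o_{\mathrm P}(1)$ and $\|f^0\|/\sqrt p=\lambda/u+o_{\mathrm P}(\kappa)$. Choose a deterministic $\bar x_0\to0$ such that $x_0\le\bar x_0$ w.p.a.1, and let $\bar x_j=2^{-j}\bar x_0$.

Call stage $j$ *regular* if, for every $0\le i\le j$,
$$x_i\le\bar x_i\quad\text{and}\quad\big|\|f^i\|/\sqrt p-\lambda/u\big|\le\kappa.$$
Condition on $T_0,\dots,T_j$ and on the columns in $T_j$. This determines $f^j$ and whether stage $j$ is regular. The other columns are independent Gaussian vectors, each conditioned on $|d^\top f^i|\le\lambda$ for $-1\le i<j$. At a regular stage, Lemma 6 shows that this event has probability $1-O(m/M)\ge1/2$. The same lemma then bounds the conditional expectations of $|T_{j+1}\setminus T_j|$ and $E_j$ by $Cm\bar x_j$ and $C\kappa^2p\,\bar x_j^3$.

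By Markov's inequality, except with conditional probability $C\bar x_j^{1/2}$,
$$|T_{j+1}\setminus T_j|\le m\bar x_j^{1/2},\qquad E_j\le\kappa^2p\,\bar x_j^{5/2}.\tag{A10}$$
Since $\sum_j\bar x_j^{1/2}=o(1)$, w.p.a.1 these bounds hold at every regular stage.

On this event, together with the events of Step 1 and Lemma 5, every stage is regular. To see this, suppose that stage $j$ is regular. Then (A10) gives $|T_{j+1}|\le2m$. The objective restricted to $T_{j+1}$ has a subgradient of squared norm $E_j$ at $\theta^j$. Hence (A7) gives
$$\|D(\theta^{j+1}-\theta^j)\|+\|f^{j+1}-f^j\|\le C\kappa\sqrt p\,\bar x_j^{5/4}.$$
It follows that $x_{j+1}\le C\bar x_j^{5/4}\le\bar x_{j+1}$. The increments sum to $o(\kappa\sqrt p)$, so the condition on $\|f^{j+1}\|$ holds as well.

Summing over $j$ gives $\|D(\hat\theta-\tilde\theta)\|=o_{\mathrm P}(\kappa\sqrt p)$ and $N\le(1+o_{\mathrm P}(1))m$. The limit of $\Delta$ follows from (A3) and (A8). ∎

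### A.6 Proof of Theorem 4

Here $\log M\asymp\log p$. We use the restricted isometry theorem for bounded orthonormal systems (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). For $M'\to\infty$ uniformly bounded orthonormal functions, it implies that w.p.a.1 every combination $g$ of at most $cn/(\log M')^4$ of them satisfies $n^{-1}\sum_ig(z_i)^2\le2\|g\|^2$.

For each covariate, take an orthonormal basis of the functions of its bin, including the constant. Products involving at most $d$ covariates form a bounded orthonormal system of polynomial size. Every tree feature lies in the span of boundedly many of these products.

A combination $g$ of at most $2^dn$ tree features therefore splits into $O((\log p)^4)$ orthogonal pieces to which the theorem applies. By the Cauchy–Schwarz inequality, $n^{-1}\sum_ig(z_i)^2\le C(\log p)^4\|g\|^2$. Together with (A2) and $\|y\|^2\le2n$, this shows that w.p.a.1, for all such $g$,
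$$\Delta(g)<0\ \text{ implies }\ \sum_iy_ig(z_i)\le Cn\tau(\log p)^2.\tag{A11}$$
By Proposition 2, it is enough to show that a fit with $\Delta<0$ uses $o(p/\log p)$ features.

(i) General position gives $N\le n$. Apply Lemma 3 with $\delta=1/4$ and $x=n\tau$, followed by a union bound and Lemma 1. This gives $N\le2y^\top\hat y+16n\tau$ throughout the grid, w.p.a.1. If $\Delta<0$, then (A11) yields $N\le Cn\tau(\log p)^2=o(p/\log p)$.

(ii) Let $\hat y_j$ and $r_j$ be the fit and residual after $j$ steps. The next tree is the projection of $r_j$ onto its leaf indicators. The residual sum of squares thus decreases by $\nu(2-\nu)$ times the squared norm of that projection.

Fix one cut point. Let $S$ be the $n\times p$ matrix of indicators that $z_{ij}$ exceeds it, standardized by their population mean and variance. The entries of $S$ are bounded and i.i.d. Hence, w.p.a.1, $\|S\|\le C\sqrt n$ and $\|S^\top y\|\ge\sqrt{np}/2$. Optimality of the root split gives
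$$\|r_j\|^2-\|r_{j+1}\|^2\ge\nu\max_k\frac{(S_{\cdot k}^\top r_j)^2}{\|S_{\cdot k}\|^2}\ge c\nu\,\frac{\|S^\top r_j\|^2}{np}.$$
The right side is at least $c\nu$ whenever $\|\hat y_j\|\le c_1\sqrt n$, for a small constant $c_1$.

Let $T$ contain the features used in the first $j$ steps. Since $\|r_j\|\le\|y\|$ and $\hat y_j=\Pi_T\hat y_j$, we have $\|\hat y_j\|\le2\|\Pi_Ty\|$. A chi-squared union bound gives $\|\Pi_T\varepsilon\|^2\le C|T|\log p$ for all $T$, w.p.a.1. Also, $\|Z\beta_0\|^2=o_{\mathrm P}(n)$. Thus $\|\hat y_j\|\le c_1\sqrt n$ for all $j\le m_0=c_2n/\log p$, if $c_2$ is small. For every $m$, it follows that
$$2y^\top\hat y_m\ge\|y\|^2-\|r_m\|^2\ge c\nu\min(m,m_0).$$
If $m\le n$ and $\Delta(\hat g_{m,\nu})<0$, then (A11) and $\nu\ge\tau(\log p)^4$ give $\min(m,m_0)\le Cn/(\log p)^2$. Hence $m\le Cn/(\log p)^2$, and the fit uses $o(p/\log p)$ features. None of the events above depends on $m$ or $\nu$. ∎

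## Appendix B: Technical Lemmas and Their Proofs

The first lemma transfers statements from pure noise to weak signals.

**Lemma 1.** *Under Assumptions 1–3, if events $\mathcal B_n$ determined by $(Z,y)$ satisfy $\mathrm P_0(\mathcal B_n)\le e^{-cn\tau}$, then $\mathrm P(\mathcal B_n)\to0$.*

*Proof.* Condition on $Z$ with $\|\Gamma\|\le K$. We can write
$$y=(Kn)^{-1/2}Z\big(\sqrt{Kn}\,\beta_0+\xi\big)+\varepsilon',$$
where $\xi\sim\mathcal N(0,\mathbb I)$ and $\varepsilon'\sim\mathcal N(0,\mathbb I-ZZ^\top/(Kn))$ are independent. Setting $\beta_0=0$ gives $\mathrm P_0$. By data processing and $\mathrm{KL}\le\log(1+\chi^2)$, the conditional Kullback–Leibler divergence is at most
$$p\log\mathbb Ee^{K\kappa bb'}=p\log\big(1+q^2(\mathbb Ee^{K\kappa b_2b_2'/q}-1)\big)\le Cp\kappa^2.$$
For the remaining, exponentially unlikely, values of $Z$, convexity gives the bound $\tau\|Z\|_{\mathrm F}^2/(2p)$. Thus $\mathrm{KL}(\mathrm P\|\mathrm P_0)\le Cn\tau^2$. The claim follows from
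$$\mathrm P(\mathcal B_n)\log\big(1/\mathrm P_0(\mathcal B_n)\big)\le\mathrm{KL}(\mathrm P\|\mathrm P_0)+\log2.\qquad∎$$

**Lemma 2.** *Fix $\epsilon\in(0,1)$ and $k_n=o(p)$. With $\mathrm P_0$-probability at least $1-e^{-cp}$, we have $\|h\|^2\le(1+\epsilon/2)p$ and*
$$\|P_Th\|^2\le p\big(1-(p/M)^{2|T|/p}+\epsilon\big)\quad\text{for all }|T|\le k_n.$$

*Proof.* Under $\mathrm P_0$, the vector $h$ is $\|y\|/\sqrt n$ times an independent standard Gaussian vector. This proves the first bound and shows that $\omega=h/\|h\|$ is uniform on the sphere. Lemma 2.2 of Dasgupta and Gupta (2003) implies that, for $|T|=k$ and $0<x<1-k/p$,
$$\mathrm P_0(\|P_T\omega\|^2\ge1-x)\le(ep/k)^{k/2}x^{(p-k)/2}.$$
The second claim follows from the first if $(p/M)^{2k/p}\le\epsilon/2$. Otherwise $k\log(M/p)\le Cp$, and we take $x=(p/M)^{2k/p}e^{-\epsilon/2}$. Multiplying the probability bound by $\binom Mk\le(eM/k)^k$ gives $\exp(-\epsilon p/4+o(p))$. Summing over $k\le k_n$ completes the proof. ∎

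The next lemma uses the polyhedral description of Lasso in Tibshirani and Taylor (2012). Zhou (2014) makes a similar change of variables.

**Lemma 3.** *Let $X$ be a fixed matrix in general position, and let $y\sim\mathcal N(0,\mathbb I)$. Almost surely, $r$ determines the active set and its signs. Let $A$ contain the signed active columns. Given $r$, the absolute active coefficients $\theta$ have density proportional to*
$$\exp\big(-\lambda\mathbf 1^\top\theta-\tfrac12\|A\theta\|^2\big),\qquad\theta\in(0,\infty)^N.$$
*Moreover, for $0<\delta\le1/2$ and $x>0$,*
$$\mathrm P\big(|y^\top\hat y-N|>2\delta N+2x/\delta\big)\le2e^{-x}.$$

*Proof.* The residual is the projection of $y$ onto $\{r:\|X^\top r\|_\infty\le\lambda\}$. By general position, each face of this polyhedron has a normal cone generated by linearly independent signed columns $A$. Up to a null set, $\mathbb R^n$ is partitioned by the images of the maps $(r,\theta)\mapsto r+A\theta$, with $r$ in the relative interior of a face and $\theta>0$.

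Each of these maps is injective and has a constant Jacobian. Since $A^\top r=\lambda\mathbf 1$,
$$\|y\|^2=\|r\|^2+2\lambda\mathbf 1^\top\theta+\|A\theta\|^2,$$
which gives the density.

Rescaling $\theta$ by $s>0$ shows that
$$\mathbb E\big[\exp\{-(s-1)\lambda\mathbf 1^\top\theta-\tfrac12(s^2-1)\|A\theta\|^2\}\ \big|\ r\big]=s^{-N}.$$
Take $s=1\pm\delta$ and use $y^\top\hat y=\lambda\mathbf 1^\top\theta+\|A\theta\|^2$. We obtain
$$\mathbb E\big[e^{-\delta(1+\delta/2)y^\top\hat y}\big|r\big]\le(1+\delta)^{-N},\qquad\mathbb E\big[e^{\delta(1-\delta/2)y^\top\hat y}\big|r\big]\le(1-\delta)^{-N}.$$
Markov's inequality gives both tails. ∎

The following lemma is the source of the sharp constant. An exponential variable with mean one has the same variance as a variable equal to $0$ or $2$ with equal probability. The lemma extends this observation to the correlated law above. Its last step uses iterated rounding, in the spirit of Beck and Fiala (1981) and Bansal (2019).

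**Lemma 4.** *Let $\theta\in(0,\infty)^N$ have density proportional to $\exp(-\ell^\top\theta-\theta^\top G\theta/2)$, where $\ell$ has positive entries and $G\succeq0$. Put $V=\mathbb E\,\theta^\top G\theta$.*

*(i) We have $\ell^\top\mathbb E\theta=N-V$.*

*(ii) For every matrix $B$ with $N$ columns and every $\epsilon\in(0,1/2)$, there are vectors $\theta^+$ and $\theta^-$ such that*
$$\frac{\theta^++\theta^-}2=\mathbb E\theta,\qquad\frac{\|B\theta^+\|^2+\|B\theta^-\|^2}2\le(1+2\epsilon)\,\mathbb E\|B\theta\|^2,$$
$$\|\theta^+\|_0+\|\theta^-\|_0\le N+256V/\epsilon^3.$$

*Proof.* Rescale the coordinates so that $\mathbb E\theta=\mathbf 1$. Let $\Sigma=\operatorname{Cov}(\theta)$ and $\Theta=\operatorname{diag}(\theta)$. Each marginal is log-concave on the positive half-line, so $\mathbb E\theta_k^2\le2$ (Barlow and Proschan, 1975).

*Step 1: integration by parts.* Consider vector fields $F=\Theta\tilde F$, where $\tilde F$ is smooth on the closed orthant and grows at most polynomially, together with its derivatives. Define
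$$\delta_F=F^\top(\ell+G\theta)-\operatorname{div}F.$$
Since $F_k$ vanishes when $\theta_k=0$, there are no boundary terms. Thus $\mathbb E[\psi\delta_F]=\mathbb E[F^\top\nabla\psi]$ for smooth $\psi$ of polynomial growth. In particular, $\mathbb E\delta_F=0$. The choice $F=\theta$ proves (i).

The field $(\nabla F)F$ belongs to the same class, and direct differentiation gives
$$F^\top\nabla\delta_F=F^\top GF+\operatorname{Tr}[(\nabla F)^2]+\delta_{(\nabla F)F}.$$
Taking $\psi=\delta_F$ evaluates $\mathbb E\delta_F^2$. Taking $\psi=x^\top(\theta-\mathbf 1)$ and applying the Cauchy–Schwarz inequality then gives the Cramér–Rao bound
$$(x^\top\mathbb EF)^2\le x^\top\Sigma x\cdot\mathbb E\big[F^\top GF+\operatorname{Tr}[(\nabla F)^2]\big],\qquad x\in\mathbb R^N.\tag{B1}$$

*Step 2: $\Sigma$ has few small eigenvalues.* Put
$$R=(\mathbb I+\Theta G\Theta)^{-1},\qquad Q=\mathbb I-R,\qquad H=\Theta R\Theta=(\Theta^{-2}+G)^{-1}.$$
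We use $\operatorname{Tr}[(R\operatorname{diag}(w))^2]\le\|w\|^2$, which holds for every $w$ because $\|R\|\le1$.

First take $F=Hx$. Differentiation gives $\Theta^{-1}(\nabla F)\Theta=2R\operatorname{diag}(\Theta^{-1}F)$. The bracket in (B1) is therefore at most $4F^\top(G+\Theta^{-2})F=4x^\top Hx$. Hence $\mathbb EH\preceq4\Sigma$, and
$$\mathbb E\operatorname{Tr}Q=\mathbb E\operatorname{Tr}(GH)\le4\operatorname{Tr}(G\Sigma)\le4V.\tag{B2}$$

Next take $F=\Theta Rx$ with $\|x\|=1$. If $I_l$ is the $l$th coordinate projection, then $\theta_l\partial_lR=-RI_lQ-QI_lR$. Consequently,
$$\Theta^{-1}(\nabla F)\Theta=\operatorname{diag}(Rx)-R\operatorname{diag}(Qx)-Q\operatorname{diag}(Rx)=R\operatorname{diag}\big((R-Q)x\big).$$
Since $F^\top GF=x^\top QRx$, the bracket in (B1) is at most
$$x^\top\big(QR+(R-Q)^2\big)x=x^\top(\mathbb I-3QR)x\le1.$$
Moreover, $x^\top\mathbb EF=1-\mathbb E\,x^\top\Theta Qx\ge1-\sqrt{2\,x^\top(\mathbb EQ)x}$. Thus $x^\top\Sigma x\ge1-\epsilon/2$ whenever $x^\top(\mathbb EQ)x\le\epsilon^2/32$.

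By (B2), the latter condition holds for all unit vectors in a subspace of codimension at most $128V/\epsilon^2$. Let $\mathcal W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues at least $1-\epsilon/2$. The min–max principle gives $\operatorname{codim}\mathcal W\le128V/\epsilon^2$.

*Step 3: rounding.* Let $P_{\mathcal W}$ be the projection onto $\mathcal W$, and let $\Omega=P_{\mathcal W}B^\top BP_{\mathcal W}$. Since $\Sigma\succeq(1-\epsilon/2)P_{\mathcal W}$, we have $\operatorname{Tr}\Omega\le\operatorname{Tr}(B\Sigma B^\top)/(1-\epsilon/2)$. Consider the quadratic form
$$J(x)=x^\top\Omega x-(1+\epsilon)\sum_k\Omega_{kk}x_k^2.$$
Among its minimizers on $\mathcal W\cap[-1,1]^N$, choose $\sigma$ so that $\mathcal F=\{k:|\sigma_k|<1\}$ is as small as possible.

On vectors supported in $\mathcal F$, the form $J$ has at most $|\mathcal F|/(1+\epsilon)$ positive eigenvalues. To see this, discard the zero rows of $\Omega$ and rescale the remaining diagonal entries to one. The resulting positive semidefinite block has trace at most $|\mathcal F|$.

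Suppose that $\epsilon|\mathcal F|/(1+\epsilon)>\operatorname{codim}\mathcal W$. Then some nonzero $w\in\mathcal W$, supported in $\mathcal F$, has $J(w)\le0$. The map $s\mapsto J(\sigma+sw)$ is concave, so one endpoint of the feasible interval is also a minimizer. At that endpoint $\mathcal F$ is smaller, a contradiction. Hence $|\mathcal F|\le256V/\epsilon^3$.

Set $\theta^\pm=\mathbf 1\pm\sigma$. Their support sizes sum to $N+|\mathcal F|$. Since $J(\sigma)\le J(0)=0$, we have $\|B\sigma\|^2\le(1+\epsilon)\operatorname{Tr}\Omega$. Therefore
$$\frac{\|B\theta^+\|^2+\|B\theta^-\|^2}2\le\|B\mathbf 1\|^2+\frac{1+\epsilon}{1-\epsilon/2}\operatorname{Tr}(B\Sigma B^\top)\le(1+2\epsilon)\,\mathbb E\|B\theta\|^2.\qquad∎$$

The last two lemmas use the setting of Theorem 3, with $m=tn\tau$.

**Lemma 5.** *W.p.a.1, every $\theta$ with $\|\theta\|_0\le2m$ satisfies $\|D\theta\|\le C\|\theta\|$ and $\|X\theta\|\ge c\|\theta\|$.*

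*Proof.* There are at most $e^{Cp}$ supports. The Gaussian tail bound for the spectral norm, with a union bound, proves the first inequality.

Let $k=\lfloor\min(n,p)/2\rfloor$. By the Marchenko–Pastur law, w.p.a.1 the matrix $n^{-1/2}Z$ has at least $k$ singular values above a positive constant. Given such a $Z$, each fixed unit vector satisfies $\mathrm P(\|X\theta\|\le2\delta)\le(C\delta)^k$.

The sparse unit vectors have a $(\delta/C)$-net, taken within each support, of total size at most $e^{Cp}(C/\delta)^{2m}$. Since $m=o(k)$ and $k\asymp p$, the union bound tends to zero for a small constant $\delta$. The first inequality and $\|\Gamma\|\le K$ extend the lower bound from the net to all sparse unit vectors. ∎

**Lemma 6.** *Let $f'=(1+\alpha)f+f_\perp$, where $f^\top f_\perp=0$ and $|\|f\|/\sqrt p-\lambda/u|\le\kappa$. Define*
$$x=x(f,f')=u^2|\alpha|+u\|f_\perp\|/\sqrt p,$$
*and suppose that $x\le1$. For $d\sim\mathcal N(0,\mathbb I/p)$, the event $\mathcal A=\{|d^\top f|\le\lambda<|d^\top f'|\}$ satisfies*
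$$M\,\mathrm P(\mathcal A)\le Cmx,\qquad M\,\mathbb E\big[(|d^\top f'|-\lambda)^2\mathbf 1_{\mathcal A}\big]\le C\kappa^2p\,x^3.$$

*Proof.* Put $s=|\alpha|\lambda+|d^\top f_\perp|$, which is independent of $d^\top f$. On $\mathcal A$, the overshoot is at most $s$, and $|d^\top f|\in(\lambda-s,\lambda]$.

Since $u^2\kappa=O(1)$, Mills' ratio bounds the density of $d^\top f$ at $\lambda$ by $Cum/M$. At distance at most $s$ from $\lambda$, the density is larger by a factor of at most $e^{Cus}$. Hence
$$\mathrm P(\mathcal A\mid s)\le C(m/M)\,us\,e^{Cus}.$$
Finally, $us\le2x(1+|\zeta|)$ for a standard Gaussian $\zeta$. Integrating, and using $m/u^2\asymp\kappa^2p$, gives both bounds. ∎
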